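# Optimal rates for frontier estimation in deconvolution problems with errors in the inputs and the output

Claude

*Autonomous unpublished manuscript*

**Abstract**

A frontier $y=g(x)$ with $d$ inputs is to be estimated from a sample whose coordinates carry independent ordinary smooth errors of known distribution. Some coordinates may be exact. The frontier has Hölder smoothness $\gamma\ge1$. The uncontaminated density has smoothness $m$ on each side of it, with a jump bounded away from zero. We assume that the error has order above $1/2$ in the output, or in an input in which the slope of $g$ is bounded away from zero.

We determine the minimax rates for pointwise, integrated and uniform loss. The bounds match up to constants, except on one critical set of parameters, where they differ by a factor $\ln n$. The lower bounds need a standard derivative condition on the errors. If the density must vanish above the frontier, they also need a tail condition, which Laplace output errors satisfy. The rate has four regimes. For large $m$, the order of the smoothest of the errors just mentioned disappears from it.

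For pointwise and uniform loss, we also characterize the polynomial rates that one estimator can attain when $\gamma$ and $m$ are unknown, provided that only one coordinate is contaminated or that $\gamma\ge m+1$. In the latter range, adaptation to both indices costs a power of $n$.

*Key words and phrases:* adaptation, deconvolution problem, diagnostic function, discontinuity surface, errors in variables, minimax rates, stochastic frontier.

## 1 Introduction

A production frontier gives the largest output that can be obtained from given inputs. Statistically, it is the upper boundary of the support of the input–output vector. Without noise, a sharp frontier of smoothness $\gamma$ in $d$ inputs has optimal rate $n^{-\gamma/(\gamma+d)}$; see Korostelev and Tsybakov (1993). Real production data are noisy, and the stochastic frontier model of Aigner, Lovell and Schmidt (1977) handles the noise through parametric assumptions.

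With this application in mind, Delaigle and Gijbels (2003) estimated a boundary or discontinuity point of a univariate density from a contaminated sample. They found that the rate improves with the smoothness of the continuous part of the density. The frontier problem itself, however, concerns a function of the inputs, and the inputs may be mismeasured too. We ask how accurately this function can be estimated, and what each error costs.

We answer this for independent ordinary smooth errors, under the conditions of Section 4. The answer cannot be read off from the univariate one. Take one input, a frontier of smoothness $2$, and Laplace errors on both variables. If the density has smoothness $m$ below the frontier, the optimal rate is $n^{-1/\kappa}$ with

| | $m\le1$ | $1\le m\le 5/3$ | $5/3\le m\le 11/5$ | $m\ge 11/5$ |
|---|---|---|---|---|
| $\kappa$ | $\frac52+\frac7{m+1}$ | $\frac{15-3m}2$ | $2+\frac8{m+1}$ | $\frac92$ |

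up to a logarithmic factor at $m=5/3$. The last rate is that of regression with errors in variables (Fan and Truong (1993)). It does not involve the order of the output error.

We also find that a ripple in the frontier can be indistinguishable from a ripple in the density just below it. Consequently there are two classes with the same minimax rate on which no single estimator attains that rate, even up to logarithms.

Section 2 describes the model. Section 3 presents the estimator and compares it with earlier work, and Section 4 states the results. The upper bounds are proved in Section 5 and the lower bounds in Section 6.

## 2 Deconvolution and frontiers

Let $d\ge1$ and $D=d+1$. Write a point of $\mathbb R^D$ as $z=(x,y)$, where $x$ contains the inputs and $y=z_D$ is the output. We observe i.i.d. vectors
$$Y_i=X_i+Z_i,\qquad i=1,\dots,n,$$
where $X_i$ has density $f_X$, and $Z_i$ is independent of $X_i$ and has a known law. We write $\varphi_Z$ for its characteristic function and $\varphi_\psi(\xi)=\int e^{i\xi\cdot z}\psi(z)\,dz$ for the Fourier transform of a function $\psi$.

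For $s>0$, let $k$ be the largest integer strictly below $s$. The Hölder class $\Sigma(s,L)$ on a cube contains the functions whose derivatives up to order $k$ are bounded by $L$, and whose derivatives of order $k$ are Hölder with exponent $s-k$ and constant $L$.

Put $I=[-1,1]^d$ and $I_0=[-1/2,1/2]^d$. Fix $L\ge1$, $0<a\le2^{-D-2}$ and a possibly empty set $S\subset\{1,\dots,d\}$ of inputs in which the frontier is known to increase.

**Definition 1.** *Let $\gamma\ge1$ and $m>0$. The class $\mathcal F(\gamma,m)$ contains the densities $f_X\le L$ such that, on $[-1,1]^D$,*
$$f_X(x,y)=q(x,y)+r(x,y)\,\mathbf 1\{y\le g(x)\},$$
*where*

*(i) $g\in\Sigma(\gamma,L)$ on $I$ and $|g|\le1/2$;*

*(ii) $g(x+te_j)-g(x)\ge at$ for $j\in S$ and $t>0$, whenever both points lie in $I$;*

*(iii) $r(x,g(x))\ge a$ for $x\in I$;*

*(iv) $q,r\in\Sigma(m,L)$ on $[-1,1]^D$.*

*The class $\mathcal G(\gamma,m)$ is defined in the same way with $S=\emptyset$, except that (iv) is weakened: $q,r$ are measurable and $q(x,\cdot),r(x,\cdot)\in\Sigma(m,L)$ for every $x$.*

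We call $f_X$ a *frontier density* if it also vanishes on $\{x\in I,\ y>g(x)\}$ and on $\{y>1\}$. In general, the graph of $g$ is a discontinuity surface.

For suitable $a$ and $L$, the class $\mathcal G$ covers the usual formulation $y=g(x)-U$ with an inefficiency $U\ge0$. It suffices that the input density is bounded, and bounded away from zero on $I$, and that the conditional densities of $U$ are uniformly Hölder on $[0,\infty)$ and bounded away from zero at $0$. They may depend on $x$ in an arbitrary measurable way.

The $j$th coordinate of $Z$ will be ordinary smooth of order $\beta_j\ge0$, in the sense of Condition A below. An exact coordinate has order $0$ and a Laplace error has order $2$. The rates depend on the orders only through
$$\beta=\max_{j\in S\cup\{D\}}\beta_j,\qquad \alpha=\sum_{j=1}^D\beta_j-\beta .$$
Let $j_*$ be an index attaining the maximum. If $S=\emptyset$, then $\beta$ is the order of the output error and $\alpha$ is the total order of the input errors.

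The letters $c$ and $C$ denote positive constants that depend only on the error law, the parameters of the class and of the loss, and the fixed kernels and tuning constants.

## 3 The estimation method

We describe the estimator at a point of $I_0$, which we take as origin.

For a real, smooth and compactly supported $\psi$, let
$$\psi_Z(z)=(2\pi)^{-D}\int e^{-i\xi\cdot z}\,\frac{\varphi_\psi(\xi)}{\varphi_Z(-\xi)}\,d\xi .$$
As for the deconvolving kernel of Stefanski and Carroll (1990), $\mathrm E\,\psi_Z(Y)=\int f_X\psi$. We estimate this integral by a median of block means of the $\psi_Z(Y_i)$.

Let $K$ be smooth, even and supported in $[-3,3]$, with
$$K=1\ \text{ on }[-1,1],\qquad \int_0^\infty v^kK(v)\,dv=0\ \text{ for the integers }0\le k<m .$$
Such a kernel is obtained by adding to a cut-off function a combination of bumps supported in $2\le|v|\le3$. If $|t-g(x)|\le h\le1/8$, then
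$$\int f_X(x,y)K\Big(\frac{y-t}h\Big)dy=\int_t^{g(x)}r(x,y)\,dy+\int\big[q+r\mathbf 1\{y\le t\}\big]K\Big(\frac{y-t}h\Big)dy. \tag{3.1}$$
A Taylor expansion on each side of $t$ shows that the last term is $O(h^{m+1})$. The first term on the right is roughly proportional to $g(x)-t$, so it tells us how to correct a trial value $t$.

For a target accuracy $\delta$, we build from (3.1) two diagnostic functions $J_\delta$. Each maps a space $\mathcal P$ of polynomials, with a Euclidean norm $\|\cdot\|_\delta$, into itself.

**The curved diagnostic** is used for $\mathcal F$ when $\gamma\ge m+1$, and always for $\mathcal G$. Let $\mathcal P$ be the polynomials in $x$ of degree below $\gamma$. Put $\ell=\delta^{1/\gamma}$ and $h=\delta^{1/(m+1)}$. Let $w$ be a smooth probability density supported in the unit ball, and set
$$\langle P,R\rangle_\delta=\int w(u)P(\ell u)R(\ell u)\,du .$$
Let $R$ run through an orthonormal basis obtained by rescaling a fixed one. The coordinates of $J_\delta(P)$ are $\int f_X\psi$, where
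$$\psi(x,y)=\ell^{-d}w(x/\ell)\,R(x)\,K\Big(\frac{y-P(x)}h\Big). \tag{3.2}$$

**The telescopic diagnostic** is used for $\mathcal F$ when $\gamma<m+1$. Here $\mathcal P=\mathbb R$ and $\|\cdot\|_\delta=|\cdot|$. Take coordinates $(u,v)\in\mathbb R^d\times\mathbb R$ centred at $(0,P)$. We set $v=y-P$ if $j_*=D$ and $v=-x_{j_*}$ otherwise, and $u$ collects the other coordinates.

Let $W$ be smooth and supported in the unit ball of $\mathbb R^d$, with integral one and vanishing moments of orders $1,\dots,\lceil m\rceil+1$. Put $\ell_i=2^{-i}\delta^{1/(m+1)}$, and let $\nu$ be the first index with $\ell_\nu\le\delta^{1/\gamma}$. Write $W_i(u)=\ell_i^{-d}W(u/\ell_i)$ and $W_{-1}=0$. Then $J_\delta(P)=\int f_X\psi$, where
$$\psi=\sum_{i=0}^\nu(W_i-W_{i-1})(u)\,K(v/h_i),\qquad h_i=\min\big(1/8,\ C_0\,\varepsilon_i\,\delta\,\ell_i^{-m}\big). \tag{3.3}$$
Here $C_0$ is a large constant depending on $d,a,L$. With $A=d+2\alpha-m(2\beta-1)$, the weights are
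$$\varepsilon_i=2^{-\sigma\min(i,\nu-i)}\ \text{ if }A\ne0,\qquad \varepsilon_i=\max\big(2^{-mi},(\nu+1)^{-1}\big)\ \text{ if }A=0,$$
where in the first case $0<\sigma\le m$ and $\sigma(2\beta-1)<|A|$.

The terms of (3.3) that resolve fine details of the frontier are narrow in $u$ but long in $v$. They therefore need little deconvolution in the direction $j_*$. Their length causes little bias because they annihilate polynomials in $u$.

**The starting value** is computed from the first half of the sample, by the derivative diagnostic of Delaigle and Gijbels (2003) with a small fixed bandwidth $h$. Let $0\le K_0\le1$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. At a point $x$, maximize the sample mean of $\psi_Z$, where
$$\psi(x',y)=\ell^{-d}w\Big(\frac{x'-x}\ell\Big)\,h^{-1}K_0'\Big(\frac{y-t}h\Big),\qquad \ell=\frac h{2dL}, \tag{3.4}$$
over $t$ in a finite grid from $-1/2$ to $1/2$ of mesh at most $h$. For the telescopic diagnostic, $P_0$ is the maximizer at $x=0$. For the curved one, fix a set of nodes in the unit ball that is unisolvent for $\mathcal P$, multiply it by $\delta_0^{1/\gamma}$, and let $P_0$ interpolate the maximizers at these points.

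**The recursion** has $N$ steps and a confidence parameter $s\ge1$. Put $\delta_k=\rho^k\delta_0$ and $\mu=2L/a$. At step $k=0,\dots,N-1$, take $n_k$ new observations and split them into $s_k$ blocks, where
$$n_k=\Big\lfloor \frac n{4(N-k)^2}\Big\rfloor,\qquad s_k=\lceil s\rho^{k-N}\rceil .$$
Note that $\sum n_k<n/2$. Estimate each coordinate of $J_{\delta_k}(P_k)$ by the median of the block means, and call the result $\widehat J_k$. Set
$$P_{k+1}=P_k+\mu^{-1}\widehat J_k\,\mathbf 1\big\{\|\widehat J_k\|_{\delta_k}\le2\mu\Lambda\delta_k\big\}.$$
The estimate of $g(0)$ is $P_N(0)$, truncated to $[-1/2,1/2]$. The constants $\Lambda,\delta_0,\rho$ and the number $N$ are fixed in the proof of Proposition 5.1.

We carry this out on a grid of mesh $1/n$ in $I_0$, and define $\widehat g(x)$ as the value at the nearest grid point.

### Other estimation methods

For a univariate jump and $\beta>1/2$, Neumann (1997) obtained the optimal rate $n^{-2/(2\beta+3)}$ for densities that are Lipschitz on each side. In the white noise model, Goldenshluger, Tsybakov and Zeevi (2006) obtained $n^{-(m+1)/(2m+2\beta+1)}$ when the derivatives match across the jump. The idea of locating a zero of the diagnostic, instead of a maximum, is theirs. Our one-sided moment conditions allow the derivatives to jump, as they usually do at a boundary.

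For frontiers, Hall and Simar (2002) let the error variance tend to zero, and Kneip, Simar and Van Keilegom (2015) obtain logarithmic rates under a normal error of unknown variance. In imaging, Candès and Donoho (2002) recover edges from Radon data, and Goldenshluger and Zeevi (2006) give upper bounds for convex boundaries under blurring. Both measure ill-posedness by one index common to all directions, whereas independent errors act very differently in different directions.

The closest setting is that of Loustau and Marteau (2013). They estimate a Hölder classification boundary under independent errors, all of order above $1/2$, with no smoothness of the densities. In our notation with $S=\emptyset$, and under their strong margin condition, they obtain the upper bound $n^{-\gamma/(\gamma+d+2\gamma(\alpha+\beta))}$ for $\gamma>d$ and the lower bound $n^{-\gamma/(\gamma+d+2\alpha+2\gamma\beta)}$. They leave the gap open. On our classes the optimal rate is faster than their upper bound for every $m>0$, and its exponent tends to that of their upper bound as $m\to0$. We know of no earlier matching bounds for the present model.

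## 4 Optimal rates of convergence

**Condition A:**

(A1) The coordinates of $Z$ are independent, their characteristic functions satisfy $|\varphi_j(t)|\ge c(1+|t|)^{-\beta_j}$ for all $t$, and $\beta>1/2$.

(A2) Each $\varphi_j$ is continuously differentiable and $|\varphi_j(t)|+|\varphi_j'(t)|\le C(1+|t|)^{-\beta_j}$.

(A3) For some $\tau>0$, the output error $Z^{(D)}$ satisfies $\mathrm E\,e^{\tau Z^{(D)}}<\infty$ and $\mathrm P(Z^{(D)}>y)\ge ce^{-2\tau y}$ for $y\ge0$. Moreover, $t\mapsto\mathrm E\,e^{(\tau+it)Z^{(D)}}$ satisfies (A2) with $j=D$.

Norms of $\widehat g-g$ are taken over $I_0$, and all bounds are for $n$ large enough.

### 4.1 Known smoothness

Define
$$\kappa(\gamma,m)=2+\begin{cases}\dfrac d\gamma+\dfrac{2\alpha+2\beta-1}{m+1},&\gamma\ge m+1,\\[3mm]\max\Big\{\dfrac{d+2\alpha+2\beta-1}{m+1},\ \dfrac{d+2\alpha}\gamma+(2\beta-1)\Big(1-\dfrac m\gamma\Big)_+\Big\},&\gamma<m+1.\end{cases}$$
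This function is continuous. Let $\iota=1$ in the critical case
$$m\le\gamma<m+1\quad\text{and}\quad d+2\alpha=m(2\beta-1),$$
and let $\iota=0$ otherwise.

**Theorem 4.1.** *Let $\gamma\ge1$, $m>0$ and $1\le p<\infty$, and assume (A1). Write $\mathcal F=\mathcal F(\gamma,m)$ and $\kappa=\kappa(\gamma,m)$.*

*(i) With $s=1$, the estimator of Section 3 satisfies*
$$\sup_{\mathcal F}\ \sup_{x\in I_0}\big(\mathrm E|\widehat g(x)-g(x)|^p\big)^{1/p}\le Cn^{-1/\kappa}(\ln n)^\iota,$$
*so the same bound holds for its $L_p$ risk. With $s=\ln n$,*
$$\sup_{\mathcal F}\big(\mathrm E\|\widehat g-g\|_\infty^p\big)^{1/p}\le C\Big(\frac{\ln n}n\Big)^{1/\kappa}(\ln n)^\iota .$$

*(ii) If (A2) also holds, then for every estimator $\widetilde g$ and every $x\in I_0$,*
$$\sup_{\mathcal F}\mathrm E|\widetilde g(x)-g(x)|\ge cn^{-1/\kappa},\qquad \sup_{\mathcal F}\mathrm E\|\widetilde g-g\|_1\ge cn^{-1/\kappa},\qquad \sup_{\mathcal F}\mathrm E\|\widetilde g-g\|_\infty\ge c\Big(\frac{\ln n}n\Big)^{1/\kappa}.$$
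*If (A3) holds as well, the suprema may be restricted to frontier densities.*

Inspection of $\kappa$ gives the following consequence.

**Corollary 4.1.** *Assume (A1) and (A2). If $m>\gamma$ and $(m+1)(d+2\alpha)\ge\gamma(d+2\alpha+2\beta-1)$, then the pointwise and $L_p$ minimax risks over $\mathcal F(\gamma,m)$ are of exact order*
$$n^{-\gamma/(2\gamma+2\alpha+d)} .$$

With exact inputs this is the ordinary regression rate of Stone (1982). Thus an output error of any order above $1/2$ gives the same rate, once the density is smooth enough. For one input and $S=\{1\}$, the rate of the corollary involves only the smaller of the two orders.

These gains come from smoothness of the density in all directions. Without it, the order of the output error always matters.

**Theorem 4.2.** *Let $S=\emptyset$. All statements of Theorem 4.1 hold for $\mathcal G(\gamma,m)$, under the same conditions, with $\iota=0$ and with $\kappa$ replaced by*
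$$\kappa'=2+\frac d\gamma+\frac{2\beta-1}{m+1}+\frac{2\alpha}{\min(\gamma,m+1)} .$$

### 4.2 Unknown smoothness

Let $\Theta\subset[1,\infty)\times(0,\infty)$ be a compact rectangle of values of $\theta=(\gamma,m)$. Write $\theta\wedge\theta'$ for the coordinatewise minimum, and fix $x\in I_0$. We call a function $\lambda:\Theta\to[0,\infty)$ *attainable* if a single sequence of estimators satisfies
$$\sup_{\mathcal F(\theta)}\mathrm E|\widetilde g(x)-g(x)|\le n^{-\lambda(\theta)+o(1)}\qquad\text{for every }\theta\in\Theta .$$

**Theorem 4.3.** *Assume (A1) and (A2). Suppose that $\alpha=0$, or that $\gamma\ge m+1$ throughout $\Theta$. Then $\lambda$ is attainable if and only if*
$$\min\{\lambda(\theta),\lambda(\theta')\}\le\frac1{\kappa(\theta\wedge\theta')}\qquad\text{for all }\theta,\theta'\in\Theta. \tag{4.1}$$
*The same holds for uniform loss. Under (A3), it also holds when the classes are restricted to frontier densities.*

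In the range $\gamma\ge m+1$, the function $\kappa$ is strictly decreasing in both arguments. A rectangle with nonempty interior in this range contains two incomparable points with equal $\kappa$. These violate (4.1) for $\lambda=1/\kappa$, so the minimax exponents are not attainable.

For example, take one exact input and a Laplace output error. The classes $\mathcal F(3,2)$ and $\mathcal F(15/2,3/2)$ both have minimax rate $n^{-3/10}$. Yet no estimator has an exponent above $15/53$ on both. For a univariate change-point, by contrast, adaptation costs at most logarithms (Goldenshluger, Juditsky, Tsybakov and Zeevi (2008)).

### 4.3 Discussion on the conditions

Conditions (A1) and (A2) are of the type used by Fan (1991). Their bounds hold for Laplace, gamma and symmetrized gamma errors, and for exact coordinates.

Condition (A3) ensures that the noise carries observations above the frontier. It holds for $\varphi_D(t)=(1+t^2)^{-\beta_D/2}$ with $\beta_D>0$, and any $\tau\in(1/2,1)$. Indeed, the tail of this law is $e^{-y}$ up to a power of $y$, and $|1+(t-i\tau)^2|\asymp1+t^2$.

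We do not treat supersmooth errors, unknown error laws, or the case $\beta\le1/2$. We also leave open the exact logarithmic factor when $\iota=1$, and adaptation outside the range of Theorem 4.3. The tuning constants are chosen for the proofs and not for practical use.

## 5 Proofs for the upper bounds

### 5.1 Intermediate results

Assume (A1). Put
$$\omega(\xi)=\prod_{j=1}^D(1+|\xi_j|)^{-\beta_j},\qquad \|\psi\|_*^2=\int|\varphi_\psi|^2\omega^{-2}.$$
For the class $\mathcal G$, read $\kappa'$ for $\kappa$ and $0$ for $\iota$. Let $P^*$ be the Taylor polynomial of $g$ at $0$ for the curved diagnostic, and $P^*=g(0)$ for the telescopic one. All statements are uniform over the class.

The first lemma is the median-of-means bound of Nemirovski and Yudin (1983).

**Lemma 5.1.** *From $n'$ observations form $s'\le n'$ blocks of size $\lfloor n'/s'\rfloor$. With probability at least $1-e^{-s'/8}$, the median of the block means of $\psi_Z$ is within $C\|\psi\|_*\sqrt{s'/n'}$ of $\int f_X\psi$.*

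**Lemma 5.2.** *Let $\chi$ be a fixed smooth function supported in $\{|x|\le2\}$, and let $0<\ell,h\le1$. Let $P$ be a polynomial of bounded degree with $|P(x)-P(0)|\le C\ell$ for $|x|\le\ell$. Then $\psi(x,y)=\ell^{-d}\chi(x/\ell)K((y-P(x))/h)$ satisfies*
$$\|\psi\|_*^2\le C\ell^{-d}\,h^{1-2\beta_D}\min(\ell,h)^{-2(\alpha+\beta-\beta_D)} .$$
*The same holds with any other coordinate in the role of $y$ and its order in place of $\beta_D$.*

**Lemma 5.3.** *There is a constant $C_1$ with the following property. For every $\Lambda\ge1$ there are $\delta_0,C>0$ such that, if $\delta\le\delta_0$ and $\|P-P^*\|_\delta\le\Lambda\delta$, then:*

*(i) $\|J_\delta(P)-M(P^*-P)\|_\delta\le C_1\delta$ for a self-adjoint operator $M$ on $\mathcal P$, depending on $f_X,P,\delta$, with spectrum in $[1/\mu,\mu]$;*

*(ii) the functions $\psi$ defining $J_\delta(P)$ satisfy $\|\psi\|_*^2\le C\delta^{2-\kappa}(\ln(1/\delta))^{\iota\kappa}$.*

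**Lemma 5.4.** *There is a constant $C_2$ such that, for every small $\delta_0$, the bandwidth in (3.4) can be fixed so that $\mathrm P(\|P_0-P^*\|_{\delta_0}>C_2\delta_0)\le Ce^{-cn}$.*

**Proposition 5.1.** *The tuning constants and $N$ can be chosen so that, for $1\le s\le\sqrt n$, $t\ge1$ and $x\in I_0$,*
$$\mathrm P\Big(|\widehat g(x)-g(x)|>Ct\,(s/n)^{1/\kappa}(\ln n)^\iota\Big)\le Ce^{-st/8}+Ce^{-cn}.$$

### 5.2 Proofs of the theorems

**Proof of the upper bounds in Theorems 4.1 and 4.2.** We have $|\widehat g-g|\le1$. Integrating Proposition 5.1 with $s=1$ gives the pointwise bound. For uniform loss, take $s=\ln n$ and use a union bound over the $O(n^d)$ grid points. The factor $n^d$ is absorbed once $t\ge16d$. Between grid points, $g$ varies by $O(1/n)$, which is negligible. $\square$

**Proof of sufficiency in Theorem 4.3.** We apply the method of Lepskii (1990) along a chain of classes. Assume (4.1). Taking $\theta=\theta'$ shows that $\lambda<1/2$.

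Fix an integer $k\ge2$. For each $u\in\{0,1/k,2/k,\dots\}$ such that $\{\lambda\ge u\}$ is nonempty, let $\theta_u$ be the coordinatewise infimum of this set. It is a limit of points $\theta\wedge\theta'$ with $\lambda(\theta),\lambda(\theta')\ge u$. By (4.1) and continuity, $1/\kappa(\theta_u)\ge u$.

If $\lambda(\theta)\ge u$, then $\mathcal F(\theta)$ is contained in the class $\mathcal F(\theta_u)$ with $L$ replaced by $CL$, where $C$ depends only on $d$ and $\Theta$. Let $\widehat g_u$ be the estimator for this larger class, with $s=n^{1/k}$. By Proposition 5.1 and a union bound, the intervals
$$\big[\widehat g_u(x)-n^{-u+1/k},\ \widehat g_u(x)+n^{-u+1/k}\big],\qquad u\le\lambda(\theta),\quad x\in I_0,$$
all contain $g(x)$, except on an event of probability $o(1/n)$ uniformly over $\mathcal F(\theta)$.

At each $x$, intersect the intervals in increasing order of $u$ for as long as the intersection is nonempty. Take the midpoint of the last nonempty intersection, truncated to $[-1/2,1/2]$. Outside the exceptional event, the uniform error is at most $2n^{-\lambda(\theta)+2/k}$.

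Only finitely many estimators $\widehat g_u$ are involved. Hence, beyond a sample size depending on $k$ but not on $\theta$, the risk is at most $n^{-\lambda(\theta)+3/k}$. It remains to let $k$ grow slowly enough with $n$. $\square$

### 5.3 Proofs of the intermediate results

**Proof of Lemma 5.1.** Fourier inversion gives $\mathrm E\,\psi_Z(z+Z)=\psi(z)$, so the block means are unbiased. Since $f_Y\le L$, Plancherel's identity gives $\mathrm E\,\psi_Z(Y)^2\le C\|\psi\|_*^2$. By Chebyshev's inequality, each block mean has the stated accuracy with probability at least $3/4$. By Hoeffding's inequality, the probability that half of them fail is at most $e^{-s'/8}$. $\square$

**Proof of Lemma 5.2.** The Fourier transform of $\psi$ in $y$ is $h\varphi_K(ht)F_t(x)$, where $F_t(x)=\ell^{-d}\chi(x/\ell)e^{itP(x)}$.

By equivalence of norms on polynomials, the derivatives of $P$ of order $k\ge1$ are $O(\ell^{1-k})$ on the support of $F_t$. Those of $F_t$ of order $k$ are therefore $O(\ell^{-d}(\ell^{-1}+|t|)^k)$. Hence
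$$\int|\varphi_{F_t}(\xi')|^2(1+|\xi'|)^{2k}d\xi'\le C\ell^{-d}(\ell^{-1}+|t|)^{2k}$$
for integers $k\ge0$, and by Hölder's inequality for real $k\ge0$.

Take $k=\alpha+\beta-\beta_D$. Since $\omega(\xi',t)^{-1}\le(1+|\xi'|)^k(1+|t|)^{\beta_D}$, we get
$$\|\psi\|_*^2\le C\ell^{-d}h^2\int|\varphi_K(ht)|^2(\ell^{-1}+|t|)^{2k}(1+|t|)^{2\beta_D}dt .$$
The result follows from the rapid decay of $\varphi_K$. $\square$

**Proof of Lemma 5.3.**

*Curved diagnostic.* For $|x|\le\ell$ we have $|g-P^*|\le C\delta$ and $|P-P^*|\le C\Lambda\delta$. Since $\delta/h\to0$, identity (3.1) applies with $t=P(x)$ when $\delta$ is small. It gives
$$\int f_X(x,y)K\Big(\frac{y-P(x)}h\Big)dy=\bar r(x)\,(P^*-P)(x)+O(\delta),$$
where the constant does not depend on $\Lambda$. Here $\bar r(x)$ is the average of $r(x,\cdot)$ between $P(x)$ and $g(x)$, and it lies in $[a/2,L]$ for small $\delta$.

Thus (i) holds with $M$ defined by $\langle MQ,R\rangle_\delta=\langle\bar rQ,R\rangle_\delta$. Since $\delta\le\ell$ and $g$ is Lipschitz, Lemma 5.2 applies to (3.2). For $\mathcal G$ it gives $C\delta^{2-\kappa'}$. For $\gamma\ge m+1$ we have $h\le\ell$, and it gives $C\ell^{-d}h^{1-2\alpha-2\beta}=C\delta^{2-\kappa}$.

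*Telescopic diagnostic, part (i).* For small $\delta$, the set $\{y\le g(x)\}$ coincides, on the support of $\psi$, with $\{v\le G(u)\}$. Here $G\in\Sigma(\gamma,C)$ on a fixed neighbourhood of $0$. For $j_*=D$ this holds with $G=g-P$. For $j_*\in S$ it follows from Definition 1(ii) and the implicit function theorem, in its Lipschitz form if $\gamma=1$. In both cases
$$G(0)=\vartheta\,(g(0)-P)\quad\text{with}\quad 1/L\le\vartheta\le1/a. \tag{5.1}$$

Choose $C_0$ to exceed the Lipschitz constant of $G$ by at least one. As $\delta/\ell_0\to0$, we have $|G(u)|\le C_0\ell_0$ for $|u|\le\ell_0$ and small $\delta$. Also $\varepsilon_i\ge2^{-mi}$, so $h_i\ge C_0\ell_0=h_0$. Every $K(\cdot/h_i)$ therefore equals one between $0$ and $G(u)$.

Split each term of (3.3) as in (3.1). The main parts telescope, and we obtain
$$J_\delta(P)=\int W_\nu(u)\int_0^{G(u)}r(u,v)\,dv\,du+\sum_{i=0}^\nu B_i, \tag{5.2}$$
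where
$$B_i=\iint(W_i-W_{i-1})(u)\,\big[q+r\mathbf 1\{v\le0\}\big](u,v)\,K(v/h_i)\,dv\,du .$$

Expanding in $v$ gives $|B_0|\le Ch_0^{m+1}\le C\delta$. For $i\ge1$, the function $W_i-W_{i-1}$ annihilates polynomials of degree below $m$. Expanding in $u$ at fixed $v$ gives $|B_i|\le Ch_i\ell_i^m\le C\varepsilon_i\delta$. Since $\sum\varepsilon_i\le C$, the sum in (5.2) is $O(\delta)$.

Now split the inner integral in (5.2) at $G(0)$. In $\int_{G(0)}^{G(u)}r(u,v)\,dv$, replace $r$ by its Taylor polynomial at $(0,G(0))$ and then $G$ by its Taylor polynomial at $0$. The errors are $O(|u|^{m+1})$ and $O(|u|^\gamma)$. What remains is a polynomial in $u$ of bounded degree, with bounded coefficients, that vanishes at $0$. By the moment conditions on $W$, this part of (5.2) is $O(\ell_\nu^\gamma)=O(\delta)$.

The other part is
$$\int W_\nu(u)\int_0^{G(0)}r(u,v)\,dv\,du=\widetilde r\,G(0),\qquad \widetilde r=r(0,G(0))+o(1).$$
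The point $(0,G(0))$ lies on the frontier, so $\widetilde r\in[a/2,2L]$ for small $\delta$. By (5.1), statement (i) holds with $M=\widetilde r\vartheta$. None of the constants in the $O(\delta)$ terms depends on $\Lambda$.

*Telescopic diagnostic, part (ii).* Apply Lemma 5.2 in the direction $j_*$ to each term of (3.3). Since $h_i\ge\ell_i$ and $\beta>1/2$,
$$\|\psi\|_*\le C\sum_{i=0}^\nu\big(\ell_i^{-d-2\alpha}h_i^{1-2\beta}\big)^{1/2}\le C\ell_\nu^{-(d+2\alpha)/2}+C\sum_{i=0}^\nu\big(\delta^{1-2\beta}\ell_i^{-A}\varepsilon_i^{1-2\beta}\big)^{1/2}.$$

Let $A\ne0$. By the choice of $\sigma$, the last sum is bounded by a constant times its term $i=\nu$ if $A>0$, and by a constant times its term $i=0$ if $A<0$. Hence $\|\psi\|_*^2$ is bounded by a constant times $1/\delta$ to the power
$$\max\Big\{\frac{d+2\alpha}\gamma,\ 2\beta-1+\frac A\gamma,\ 2\beta-1+\frac A{m+1}\Big\}=\kappa-2 .$$

If $A=0$, the bound $\varepsilon_i\ge1/(\nu+1)$ gives
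$$\|\psi\|_*^2\le C\delta^{-m(2\beta-1)/\gamma}+C\delta^{1-2\beta}(\ln(1/\delta))^{2\beta+1}.$$
For $\gamma<m$, the first term dominates and equals $C\delta^{2-\kappa}$. For $\gamma\ge m$, we have $\iota=1$ and $\kappa=2\beta+1$, and (ii) follows again. $\square$

**Proof of Lemma 5.4.** For $\psi$ in (3.4), freezing $q$ and $r$ at $y=t$ gives
$$\int f_X\psi=\int\ell^{-d}w\Big(\frac{x'-x}\ell\Big)\,r(x',t)\,K_0\Big(\frac{g(x')-t}h\Big)dx'+O(h^{\min(m,1)}).$$
On the range of integration, $|g(x')-g(x)|\le h/2$. For small $h$, the expression is thus at least $3a/4$ if $|t-g(x)|\le h/2$, and at most $a/4$ if $|t-g(x)|>3h$.

There are finitely many functions $\psi_Z$ involved, and they are bounded. By Hoeffding's inequality, all maximizers are within $3h$ of $g$ with probability at least $1-Ce^{-cn}$. On this event $\|P_0-P^*\|_{\delta_0}\le C(h+\delta_0)$, and by scaling this constant does not depend on $\delta_0$. Take $h\le\delta_0$. $\square$

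**Proof of Proposition 5.1.** It suffices to treat a grid point, taken as origin. Put
$$\eta=\frac1{4\mu^2},\qquad \Lambda=\max\Big(1,\ C_2,\ \frac{C_1}{\eta\mu}\Big),$$
and take $\delta_0<1/2$ small enough for Lemmas 5.3 and 5.4. Choose $\rho<1$ so close to one that
$$(1-2\eta)\|Q\|_{\rho\delta}\le\rho\|Q\|_\delta\qquad\text{for all }Q\in\mathcal P. \tag{5.3}$$
This is possible because $\mathcal P$ is finite dimensional, and by scaling the choice does not depend on $\delta$. Let $N$ be the largest integer such that
$$\delta_N\ge C_3(s/n)^{1/\kappa}(\ln n)^\iota,$$
where $C_3$ is a large constant. Then $N=O(\ln n)$.

Call $P_k$ *good* if $\|P_k-P^*\|_{\delta_k}\le\Lambda\delta_k$. Condition on the earlier steps, and suppose that $P_k$ is good. With $i=N-k$, we have
$$\frac{s_k}{n_k}\le16\,i^2\rho^{-i}\frac sn\le16\,i^2\rho^{i(\kappa-1)}\,C_3^{-\kappa}\,\delta_k^\kappa(\ln n)^{-\iota\kappa}.$$
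The factor $i^2\rho^{i(\kappa-1)}$ is bounded. For large $C_3$ we therefore have $s_k\le n_k$, and Lemmas 5.1 and 5.3(ii) give
$$\|\widehat J_k-J_{\delta_k}(P_k)\|_{\delta_k}\le\eta\mu\Lambda\delta_k$$
with conditional probability at least $1-C\exp(-s\rho^{-i}/8)$.

The operator $\mathrm{Id}-M/\mu$ has norm at most $1-4\eta$. On the above event, Lemma 5.3(i) thus yields
$$\|P_k+\mu^{-1}\widehat J_k-P^*\|_{\delta_k}\le(1-4\eta+\eta+\eta)\Lambda\delta_k=(1-2\eta)\Lambda\delta_k .$$
In particular $\|\widehat J_k\|_{\delta_k}\le2\mu\Lambda\delta_k$, so the step is taken. By (5.3), $P_{k+1}$ is good.

Whatever the data, $|P_{k+1}(0)-P_k(0)|\le C\delta_k$. Hence, if $P_k$ is good,
$$|P_N(0)-g(0)|\le C\delta_k=C\rho^{-i}\delta_N .$$
An error above $Ct\delta_N$ therefore requires either that $P_0$ is not good, or that goodness is first lost at a step with $\rho^{-i}>t$. By Lemma 5.4, the probability of this is at most
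$$Ce^{-cn}+C\sum_{i:\,\rho^{-i}>t}\exp(-s\rho^{-i}/8)\le Ce^{-cn}+Ce^{-st/8}.\qquad\square$$

## 6 Proofs for the lower bounds

### 6.1 Intermediate results

Assume (A1) and (A2). We put bumps of width $\ell$ and height of order $\delta$ on a planar frontier. We then hide them by a smooth change of the density at depth of order $h$, along each coordinate direction in a set $T$. Five choices are needed.

| Row | Range | $T$ | $\ell$ | $h$ | $\kappa_0-2$ |
|---|---|---|---|---|---|
| 1 | $\gamma\ge m+1$ | $\{1,\dots,D\}$ | $\delta^{1/\gamma}$ | $\delta^{1/(m+1)}$ | $\frac d\gamma+\frac{2\alpha+2\beta-1}{m+1}$ |
| 2 | $\gamma<m+1$ | $\{1,\dots,D\}$ | $\delta^{1/(m+1)}$ | $\delta^{1/(m+1)}$ | $\frac{d+2\alpha+2\beta-1}{m+1}$ |
| 3 | $m<\gamma<m+1$ | $S\cup\{D\}$ | $\delta^{1/\gamma}$ | $\delta^{1-m/\gamma}$ | $\frac{d+2\alpha}\gamma+(2\beta-1)(1-\frac m\gamma)$ |
| 4 | $\gamma\le m$ | $S\cup\{D\}$ | $\delta^{1/\gamma}$ | $1$ | $\frac{d+2\alpha}\gamma$ |
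| 5 | $\gamma<m+1$, class $\mathcal G$ | $\{D\}$ | $\delta^{1/\gamma}$ | $\delta^{1/(m+1)}$ | $\frac{d+2\alpha}\gamma+\frac{2\beta-1}{m+1}$ |

In every row,
$$\delta^2\ell^d\,h^{2\beta-1}\min(\ell,h)^{2\alpha}=\delta^{\kappa_0}. \tag{6.1}$$
For each $(\gamma,m)$, one of Rows 1–4 applies and has $\kappa_0=\kappa$. Likewise, Row 1 or Row 5 has $\kappa_0=\kappa'$.

**The frontiers.** Let $g_0(x)=(4d)^{-1}\sum_{j\in T\setminus\{D\}}x_j$. Let $0\le b\le1$ be smooth and supported in the unit ball of $\mathbb R^d$, with $b(0)=1$. Call a finite set $V\subset\mathbb R^d$ *admissible* if its points are at mutual distance at least $3$ and $\ell V\subset[-2/3,2/3]^d$. For a small constant $c_0$, put
$$g_V(x)=g_0(x)+c_0\delta\sum_{v\in V}b(x/\ell-v),\qquad E_V=\mathbf 1\{g_0(x)<y\le g_V(x)\}.$$

**The compensation.** Fix an integer $N_0\ge\alpha+\beta$. Let $\zeta$ be smooth and supported in $[1,2]$, with integral one and vanishing moments of orders $1,\dots,N_0$. Put $e_D'=-e_D$, and $e_j'=e_j$ for $j\le d$. For $j\in T$, the vector $e_j'$ points below the plane $y=g_0(x)$. Define
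$$H_jF(z)=\int\zeta(t)F(z-hte_j')\,dt,\qquad \mathcal D=\prod_{j\in T}(\mathrm{Id}-H_j).$$
In Row 4 we take $\mathcal D=\mathrm{Id}$ instead.

**The densities.** Let $r_0=2^{-D-1}$ and $\pi(z)=\prod_j(1+z_j^2)^{-1}$. On $[-1,1]^D$, put $f_0=q_0+r_0\mathbf 1\{y\le g_0(x)\}$. There are two versions.

- In general, $q_0=r_0$, and $f_0=c_1\pi$ outside the cube.
- Under (A3), for frontier densities, $q_0=0$, and $f_0=c_1\pi\mathbf 1\{y<-1\}$ outside the cube.

Our hypotheses are
$$f_V=f_0+r_0\mathcal DE_V,\qquad f_V^{(1)}=f_0+r_0E_V,\qquad f_V^{(2)}=f_0+r_0(\mathrm{Id}-\mathcal D)E_V .$$
In each case $c_1$ is chosen to make the total mass one. The cube has mass $3/4+O(\delta)$ or $1/4+O(\delta)$, so $c\le c_1\le1$. Hypotheses that we compare always have the same mass in the cube, and hence the same $c_1$.

**The sign pattern.** We use the classical alternating pattern of Prouhet. Choose vectors $u_1,\dots,u_k\in\mathbb R^d$ with $|u_i|=3^i$, such that each of the directions $e_j$ $(j\le d)$ and $e_i-e_j$ $(i<j\le d)$ occurs $N_0$ times. Let $V^+$ and $V^-$ contain the sums of the $u_i$ over subsets of even and of odd size. These two sets have the same cardinality, all their points are at mutual distance at least $3$, and $0\in V^+$.

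**Lemma 6.1.** *Let $c_0$ and $\delta$ be small and $V$ admissible. In Rows 1–4, $f_V\in\mathcal F(\gamma,m)$, and in Row 5, $f_V\in\mathcal G(\gamma,m)$. Its frontier is $g_V$. In Rows 1–3, moreover:*

- *$f_V^{(1)}\in\mathcal F(\gamma,m')$ for every $m'>0$, with frontier $g_V$;*
- *$f_V^{(2)}\in\mathcal F(\gamma',m)$ for every $\gamma'\ge1$, with frontier $g_0$.*

**Lemma 6.2.** *If two of these hypotheses have the same $c_1$ and differ by $\Delta$, the Kullback divergence between the two laws of $(Y_1,\dots,Y_n)$ is at most $Cn\int|\varphi_\Delta|^2\omega^2$.*

**Lemma 6.3.** *For $\Delta=\mathcal D(E_{V^+}-E_{V^-})$, we have $\int|\varphi_\Delta|^2\omega^2\le C\delta^{\kappa_0}$. In Rows 1 and 2, or if $\alpha=0$, the same holds for $\Delta=\mathcal DE_{\{0\}}$.*

Translating $V$ translates $E_V$ along the plane, so Lemma 6.3 also applies to translated patterns. We finally recall three testing bounds from Tsybakov (2009), Theorems 2.2, 2.12 and 2.5.

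**Lemma 6.4.** *There is an absolute constant $c>0$ such that:*

*(i) if two laws have Kullback divergence at most $1$, every test errs with probability at least $c$ under one of them;*

*(ii) if laws indexed by $\{0,1\}^M$ have divergence at most $1$ between neighbours, every estimator of the index has maximal Hamming risk at least $cM$;*

*(iii) if $M\ge2$ laws each have divergence at most $(\ln M)/10$ from a further law, every test between these $M+1$ laws has maximal error probability at least $c$.*

### 6.2 Proofs of the theorems

**Proof of the lower bounds in Theorems 4.1 and 4.2.** Choose a row with $\kappa_0=\kappa$, or with $\kappa_0=\kappa'$ for $\mathcal G$. By Lemmas 6.2 and 6.3, replacing one translate of $V^-$ by the same translate of $V^+$ costs a divergence of at most $Cn\delta^{\kappa_0}$. This is at most $1$ for $\delta=cn^{-1/\kappa_0}$.

For pointwise loss, compare $V=x/\ell+V^+$ with $V=x/\ell+V^-$. The two frontiers differ by $c_0\delta$ at $x$, and Lemma 6.4(i) gives the bound.

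For $L_1$ loss, choose $M\asymp\ell^{-d}$ disjoint, well separated cubes in $I_0$, each large enough to contain the bumps of a translate of $V^+\cup V^-$. In each cube use either $V^+$ or $V^-$. The two choices are at $L_1$ distance at least $c\delta\ell^d$ on that cube. Given $\widetilde g$, select in each cube the nearer choice. Lemma 6.4(ii) then shows that the risk is at least $cM\delta\ell^d\ge c\delta$.

For uniform loss, take $\delta=c(\ln n/n)^{1/\kappa_0}$. Compare the hypothesis with $V^-$ in all cubes to the $M$ hypotheses with $V^+$ in exactly one. Their frontiers are at mutual uniform distance at least $c_0\delta$. Since $\ln M\asymp\ln n$, Lemma 6.4(iii) applies when $c$ is small. $\square$

**Proof of necessity in Theorem 4.3.** It suffices to treat pointwise loss. The argument is a between-class comparison, of the kind used by Cai and Low (2005) for linear functionals.

If $\theta$ and $\theta'$ are comparable, (4.1) follows from Theorem 4.1(ii). Otherwise, write $\theta=(\gamma,m)$ and $\theta'=(\gamma',m')$ with $\gamma<\gamma'$ and $m'<m$. Choose a row for $\theta\wedge\theta'=(\gamma,m')$ with $\kappa_0=\kappa(\gamma,m')$.

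If this is Row 4, then Row 4 also applies to $(\gamma,m)$. The preceding proof gives $\lambda(\theta)\le1/\kappa_0$.

In the remaining cases take $V=\{x/\ell\}$. By Lemma 6.1, $f_V^{(1)}\in\mathcal F(\theta)$ and $f_V^{(2)}\in\mathcal F(\theta')$. Their frontiers differ by $c_0\delta$ at $x$. On the cube their difference is $r_0\mathcal DE_V$, which has integral zero, so they have the same $c_1$.

By the assumption on $\Theta$, Row 3 can occur only if $\alpha=0$. The second part of Lemma 6.3 therefore applies. With $\delta=cn^{-1/\kappa_0}$, Lemmas 6.2 and 6.4(i) show that every estimator has risk at least $cn^{-1/\kappa_0}$ on one of the two classes. This gives (4.1). $\square$

### 6.3 Proofs of the intermediate results

**Proof of Lemma 6.1.** In every row $\delta\le\ell^\gamma\le\ell$. Hence $g_V-g_0\in\Sigma(\gamma,Cc_0)$, and its slopes are $O(c_0)$. Since $S\subset T$ and $a<1/(4d)$, the function $g_V$ satisfies Definition 1(i) and (ii) for small $c_0$. The plane $g_0$ satisfies them for every smoothness index.

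For $j\in T$, the surfaces $y=g_0(x)$ and $y=g_V(x)$ are graphs $z_j=\Gamma_0(z_{-j})$ and $z_j=\Gamma_V(z_{-j})$ over the other coordinates. The function $\Gamma_0$ is affine, and the derivatives of order $k\ge0$ satisfy
$$|\partial^k(\Gamma_V-\Gamma_0)|\le C_k\,c_0\delta\,\ell^{-k}. \tag{6.2}$$
For $j=D$ this is immediate. For $j\ne D$, divide all coordinates by $\ell$. The equation of the surface then becomes that of the plane, perturbed by $c_0\delta/\ell$ times a function with bounded derivatives of every order. The implicit function theorem gives (6.2).

Row 4 needs nothing more. In the other rows, $h\to0$ and $\delta/h\to0$. Integrating $E_V$ in the direction $j$ gives
$$H_jE_V(z)=\pm\frac{\Gamma_V-\Gamma_0}h\int_0^1\zeta\Big(\pm\frac{z_j-\Gamma_0-t(\Gamma_V-\Gamma_0)}h\Big)dt,$$
with signs depending only on $j$. By (6.2), the derivatives of order $k$ of this function are bounded by $C_kc_0\delta h^{-1}\min(\ell,h)^{-k}$. Those taken in $z_j$ alone are bounded by $C_kc_0\delta h^{-1-k}$.

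In Rows 1–3 we have $\delta=h\min(\ell,h)^m$, so $H_jE_V\in\Sigma(m,Cc_0)$ on $\mathbb R^D$. In Row 5 we have $\delta=h^{m+1}$, so the same holds in $y$ for each $x$.

The function $(\mathcal D-\mathrm{Id})E_V$ is a finite sum of terms, each obtained from some $H_jE_V$ by applying further operators $H_i$. These are convolutions with measures of bounded total variation, so the Hölder bound is preserved up to a constant.

Each $H_j$ lowers $y-g_0(x)$ on the support by at least $h/(4d)>c_0\delta$, and moves the support by at most $2h$. Hence $(\mathcal D-\mathrm{Id})E_V$ is supported inside the cube and below the plane. The three hypotheses thus have the form of Definition 1, with $q=q_0$ and with
$$r=r_0\qquad\text{or}\qquad r=r_0\{1\pm(\mathcal D-\mathrm{Id})E_V\}.$$
For small $c_0$, the function $r$ has the required smoothness and $a\le r_0/2\le r\le3r_0/2$. $\square$

**Proof of Lemma 6.2.** The divergence is at most $n$ times the chi-square divergence of one observation. The latter is $\int(\Delta*P_Z)^2/f_Y$, where $P_Z$ is the law of $Z$.

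In the general version, $f_X\ge c\pi$ everywhere. Since $\pi(z-z')\ge2^{-D}\pi(z)\pi(z')$, we get $f_Y\ge c\pi$. Plancherel's identity, Leibniz's rule and (A2) give
$$\int\frac{(\Delta*P_Z)^2}\pi=\sum_{k\in\{0,1\}^D}\|z^k(\Delta*P_Z)\|_2^2\le C\sum_{k\in\{0,1\}^D}\int|\varphi_{z^k\Delta}|^2\omega^2. \tag{6.3}$$
As $\Delta$ is supported in the cube, $z^k\Delta=\chi\Delta$ for a fixed smooth and compactly supported $\chi$. We have $\omega(\xi)\le\omega(\xi')(1+|\xi-\xi'|)^{\alpha+\beta}$, so Young's inequality gives
$$\int|\varphi_{\chi\Delta}|^2\omega^2\le C\int|\varphi_\Delta|^2\omega^2. \tag{6.4}$$
This proves the lemma in the general version.

In the frontier version, use (A3). For a large constant $C'$, Markov's inequality gives
$$\mathrm P\big(y+1<Z^{(D)}\le C'(1+|y|)\big)\ge ce^{-2\tau y_+}\qquad\text{for all real }y.$$
Since $f_X\ge c\pi$ on $\{y<-1\}$ and the coordinates of $Z$ are independent, it follows that
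$$1/f_Y(z)\le C(1+e^{2\tau y})/\pi(z).$$
Now $e^{\tau y}(\Delta*P_Z)=(e^{\tau y}\Delta)*(e^{\tau y}P_Z)$. By (A3), inequality (6.3) applies to this convolution too, with $e^{\tau y}\Delta$ in place of $\Delta$. The factor $e^{\tau y}$ is absorbed into $\chi$ in (6.4). $\square$

**Proof of Lemma 6.3.** Write $E=E_{\{0\}}$ and $\ell_*=\min(\ell,h)$.

Let $j\in T$. By (6.2), the sections of the support of $E$ in the direction $j$ have length at most $C\delta$. They are nonempty only over a set of measure at most $C\ell^d$. Plancherel's identity in the other coordinates gives
$$\sup_{\xi_j}\int|\varphi_E(\xi)|^2\,d\xi_{-j}\le C\delta^2\ell^d. \tag{6.5}$$

We will show that
$$|\varphi_\Delta(\xi)|\,\omega(\xi)\le C|\varphi_E(\xi)|\,\ell_*^{\alpha}\,\max_{j\in T}\,(h^{-1}+|\xi_j|)^{-\beta}. \tag{6.6}$$
Since $\int(h^{-1}+|t|)^{-2\beta}dt=Ch^{2\beta-1}$, the lemma then follows from (6.5) and (6.1).

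We use the elementary bound
$$\min(1,\epsilon|t|)^{N_0}(1+|t|)^{-\beta_j}\le C(\epsilon^{-1}+|t|)^{-\beta_j},\qquad0<\epsilon\le1. \tag{6.7}$$
The Fourier multiplier of $\mathrm{Id}-H_j$ is bounded by $C\min(1,h|\xi_j|)^{N_0}$. By (6.7), the operator $\mathcal D$ thus allows us to replace the $j$th factor of $\omega$ by $C(h^{-1}+|\xi_j|)^{-\beta_j}$, for every $j\in T$. In Row 4 this holds trivially, because $h=1$.

*Rows 1 and 2.* Here $T$ contains all coordinates and $\ell_*=h$. With $t=\min_j|\xi_j|$, the product of the new factors is at most
$$C(h^{-1}+t)^{-\alpha-\beta}\le Ch^\alpha(h^{-1}+t)^{-\beta},$$
which gives (6.6).

*The case $\alpha=0$.* Only the factor with index $j_*\in T$ is nontrivial, and (6.6) is immediate.

In these two cases the sign pattern contributes only a bounded factor, and is not needed. This proves the second statement of the lemma.

*Rows 3–5.* Here $T=S\cup\{D\}$ and $\ell_*=\ell$. The Fourier transform of $E_{V^+}-E_{V^-}$ is
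$$\varphi_E(\xi)\prod_{j=1}^k\big[1-\exp\{i\ell\,\xi\cdot(u_j,g_0(u_j))\}\big].$$
The direction $e_j$ gives a phase proportional to $\ell\xi_j$ if $j\notin T$, and to $\ell(\xi_j+\xi_D/(4d))$ if $j\in T$. For $i,j\in T\setminus\{D\}$, the direction $e_i-e_j$ gives a phase proportional to $\ell(\xi_i-\xi_j)$. The product is therefore bounded in modulus by
$$C\prod_{i\notin T}\min(1,\ell|\xi_i|)^{N_0}\prod_{\substack{i<j\\ i,j\in T}}\min\big(1,\ell\max(|\xi_i|,|\xi_j|)\big)^{N_0}.$$

Let $j\in T$ minimize $|\xi_j|$, and put $t=|\xi_j|$. The last display contains a factor $\min(1,\ell|\xi_i|)^{N_0}$ for every $i\ne j$. Apply (6.7) with $\epsilon=\ell$ to these coordinates, and use $\mathcal D$ for coordinate $j$. With $\beta_T=\sum_{i\in T}\beta_i$, we obtain
$$|\varphi_\Delta|\,\omega\le C|\varphi_E|\,(h^{-1}+t)^{-\beta_j}\,(\ell^{-1}+t)^{-(\beta_T-\beta_j)}\,\ell^{\alpha+\beta-\beta_T}.$$
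Finally, $\beta_j\le\beta\le\beta_T$ and $\ell\le h$, so
$$(\ell^{-1}+t)^{-(\beta_T-\beta_j)}\le(h^{-1}+t)^{-(\beta-\beta_j)}\,\ell^{\beta_T-\beta}.$$
This gives (6.6). $\square$
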